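\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\title{A Sharp Limit on the Advantage of\\ Interval Observers of Minimal Error Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito's interval observer takes a row-wise minimum over several gains, but its convergence was proved only when one of the gains already works alone. This paper determines how far that hypothesis can be relaxed for plants with matrix $A_0+\rho\Delta(y)$, where $\Delta$ is non-negative, vanishes somewhere, and is dominated by convex combinations of $m$ of its values. If injecting a Lipschitz function of the innovation yields an interval observer for arbitrary output signals at coupling $\rho$, then one constant gain does so at $\rho/m$. The factor $m$ is sharp, even against much richer linear designs. For a plant of order $2m+6$, two gains give an input-to-state stable interval observer up to $\rho=m-\varepsilon$. From $\rho=1+\varepsilon$ on, a random input makes each finite bundle of linear interval observers diverge almost surely. The members of the bundle may have any order and may be scheduled on current parameter values, but they are not reinitialized.
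\end{abstract}

\section{Introduction}\label{sec:intro}

An interval observer encloses the state of a plant between two computed trajectories \cite{Gouze00,Efimov16}. The enclosure can be tightened by running a bundle of linear observers and intersecting their intervals \cite{Bernard04,Moisan09}. Ito \cite{Ito19} proposed to put all the gains into one nonlinear observer, in which each component of the error uses the gain that currently decreases it fastest. His convergence theorem assumes that one of the gains gives a convergent observer on its own, with a max-separable Lyapunov function. It leaves open whether the minimum can produce convergence where linear observers cannot, and by what margin.

For time-invariant plants, known results point to a negative answer. In a family of non-negative matrices whose rows are chosen independently, a single member attains the smallest growth rate \cite{Blondel09,Nesterov13}. Khajenejad, Brown and Mart\'inez \cite{Khajenejad22} used this fact to show that a discrete-time observer which intersects intervals at every step is exponentially stable exactly when one fixed selection of rows is. For discrete-time parameter-varying plants, Blanchini and Miani \cite{Blanchini03} showed that nonlinear gain-scheduled state feedback cannot outperform linear compensators in stabilization, and they obtained linear scheduled observers by duality. Gains that remember past modes are studied in \cite{Lee09}. These works do not quantify what the minimum achieves when the plant matrix depends on the output, which is the setting of \cite{Ito19}.

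This paper gives a sharp answer when the output-dependent coupling is non-negative, vanishes at some output value, and is dominated by $m$ modes. If convergence is required for arbitrary output signals, no number of gains can tolerate more than $m$ times the coupling covered by the single-gain hypothesis. No other Lipschitz function of the innovation can either. The main construction shows that two gains come arbitrarily close to this factor. They do so even in comparison with all finite bundles of linear observers of arbitrary order that are scheduled on current parameter values and run without reinitialization. On the constructed plant, such a bundle needs exponentially many members in $t$ to keep its intervals bounded up to time $t$.

\medskip\noindent
{\it Notation: }
Inequalities between vectors or matrices are entrywise, and $v\gg0$ means that all entries of $v$ are positive. The $i$-th row of a matrix $A$ is $[A]_i$. A square matrix is Metzler if it has no negative entry off the diagonal. The symbols $|\cdot|$ and $|\cdot|_1$ stand for the maximum norm and the sum norm. Lipschitz means globally Lipschitz.

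\section{A Limit and Its Sharpness}\label{sec:main}

Consider the plant
\begin{align}
\dot x=A_\rho(y)x+u+\delta,\qquad y=Cx,\qquad A_\rho(y)=A_0+\rho\Delta(y),
\label{eq:plant}
\end{align}
with $x(t)\in\Rset^n$, $x(0)=x_0$ and $C\in\Rset^{p\times n}$ of full row rank. The number $\rho\ge0$ is called the coupling. The input $u$ is piecewise continuous. The disturbance $\delta$ is measurable and lies between known piecewise continuous bounds $\underline\delta$ and $\overline\delta$. In \cite{Ito19}, a general known term $\beta(y,u)$ stands in place of $u$. That term cancels in the error equation, and the guarantees in \cite{Ito19} do not depend on it. The choice $\beta=u$ expresses that the output signal is arbitrary.

\begin{assum}\label{as:modes}
The function $\Delta$ is Lipschitz, and there are $y^0,\ldots,y^m\in\Rset^p$ such that $\Delta(y^0)=0$ and the modes $\Delta_j:=\Delta(y^j)$ have the following property. For every $y$ there are $\mu_1,\ldots,\mu_m\ge0$ with $\sum_j\mu_j\le1$ and
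\begin{align*}
0\le\Delta(y)\le\textstyle\sum_{j=1}^m\mu_j\Delta_j .
\end{align*}
\end{assum}

For instance, the range of $\Delta$ can be a polytope of non-negative matrices with vertices $0,\Delta_1,\ldots,\Delta_m$. Since $\Delta$ is bounded, the plant is forward complete.

An injection is a Lipschitz function $Q:\Rset^p\to\Rset^n$ with $Q(0)=0$. It defines the observer
\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\overline x}&=A_\rho(y)\overline x+Q(C\overline x-y)+u+\overline\delta,\\
\dot{\underline x}&=A_\rho(y)\underline x-Q(y-C\underline x)+u+\underline\delta .
\end{align}
\end{subequations}
The errors $e=\overline x-x$ and $e=x-\underline x$ both obey
\begin{align}
\dot e=A_\rho(y)e+Q(Ce)+d,
\label{eq:err}
\end{align}
where $d=\overline\delta-\delta\ge0$ and $d=\delta-\underline\delta\ge0$, respectively. The injection is called \emph{admissible at $\rho$} if, for $\underline\delta=\delta=\overline\delta=0$ and all $u$, $x_0$ and $e(0)\ge0$, the error stays non-negative and tends to zero.

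The observer of minimal error dynamics \cite{Ito19} is the case
\begin{align}
Q_i(r)=\min_{1\le k\le\phi}[L_k]_i\,r,\qquad A_0+L_kC\ \text{ Metzler for all }k .
\label{eq:min}
\end{align}
Its admissibility is proved in \cite{Ito19} under the hypothesis that one gain $L$ among the $L_k$ satisfies, for some $v\gg0$ and $\lambda>0$,
\begin{align}
A_\rho(y)+LC\ \text{ is Metzler and }\ (A_\rho(y)+LC)v\le-\lambda v,\qquad\forall y\in\Rset^p .
\label{eq:hyp}
\end{align}
The first result limits every attempt to weaken \eqref{eq:hyp}.

\begin{thm}\label{thm:limit}
Let Assumption \ref{as:modes} hold, let $\nu=\min\{m,n\}$, and let $Q$ be an injection admissible at $\rho$. For every constant $d\gg0$ there are a matrix $L$ and a vector $v\gg0$ with the following properties.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:hyp} holds at the coupling $\rho/\nu$. At that coupling, every solution of \eqref{eq:err} with the linear injection $r\mapsto Lr$ satisfies $\limsup_{t\to\infty}e_i(t)\le v_i$ for all $i$.
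\item[(ii)] For each $\theta\in(0,1)$ there is a plant trajectory at the coupling $\rho$ along which the solution of \eqref{eq:err} with the injection $Q$ and $e(0)=v$ satisfies $e(t)\ge\theta v$ for all $t\ge0$.
\end{enumerate}
\end{thm}

Thus, once the coupling is divided by $\nu$, a single gain converges, and its worst-case ultimate bound for the given $d$ is no larger than that of $Q$ in any component.

Sharpness will be proved against a much larger class than single gains. Split the output as $y=(\psi,\omega)$, where $\Delta$ depends only on the scheduling part $\omega$. A \emph{scheduled linear framer} is a system
\begin{align}
\dot w=\mathcal Aw+\mathcal B\psi+\mathcal G,\qquad
\begin{bmatrix}\overline x\\ \underline x\end{bmatrix}=\mathcal Cw+\mathcal D\psi+\mathcal H
\label{eq:lin}
\end{align}
which, in the absence of disturbances, achieves $\underline x(t)\le x(t)\le\overline x(t)$ for all $t\ge0$, all $u$ and all $x_0\in[-1,1]^n$. The six coefficients are arbitrary continuous functions of $(t,\omega(t),u(t))$. The state $w$ has any finite dimension, and $w(0)$ may depend on $y(0)$. No Metzler property is required. Hence the class allows gain scheduling, coupling between the two frames, and redundant or time-varying coordinates. A \emph{bundle} is a finite family of such framers, and its estimate is the intersection of their intervals. The next theorem is the central result.

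\begin{thm}\label{thm:sharp}
For every integer $m\ge2$ and every $\varepsilon\in(0,1/2)$ there are a plant \eqref{eq:plant} of order $n=2m+6$ satisfying Assumption \ref{as:modes}, a component $\zeta$ of its state, and constants $c,\lambda,T_*>0$ and $b>1$ with the following properties.
\begin{enumerate}
\item[(i)] One injection \eqref{eq:min} with $\phi=2$ achieves
\begin{align}
e(t)\ge0,\qquad |e(t)|\le c\,\ee^{-\lambda t}|e(0)|+c\operatorname*{ess\,sup}_{[0,t]}|d|
\label{eq:iss}
\end{align}
for all $\rho\in[0,m-\varepsilon]$, all plant trajectories and all $e(0)\ge0$.
\item[(ii)] For each $\rho\ge1+\varepsilon$ there is a bounded random input $u$ such that, for $x_0=0$ and no disturbance, the state is bounded and the following holds. For every bundle of $M$ scheduled linear framers and every integer $k\ge1$, the estimate of $\zeta(kT_*)$ contains $[-b^k,b^k]$ with probability at least $1-2Mb^{-k}$.
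\end{enumerate}
\end{thm}

The law of the input in Item (ii) does not depend on the bundle. By the Borel--Cantelli lemma, the width of each fixed bundle almost surely grows exponentially along the times $kT_*$. Moreover, a bundle that keeps the width below $2b^k$ at time $kT_*$ for every input needs at least $b^k/2$ members.

The two theorems can be summarized in terms of margins. Let $\rho_{\rm S}$, $\rho_{\rm N}$ and $\rho_{\rm B}$ be the suprema of the couplings at which, respectively, \eqref{eq:hyp} is feasible, some injection is admissible, and some bundle has widths tending to zero for all $u$ and $x_0\in[-1,1]^n$ without disturbances. The supremum of the empty set is taken to be zero. A single-gain observer is a bundle, so Theorem \ref{thm:limit} gives
\begin{align}
\rho_{\rm N}\le m\,\rho_{\rm S}\le m\,\rho_{\rm B}.
\label{eq:margins}
\end{align}
The plant of Theorem \ref{thm:sharp} has $\rho_{\rm N}\ge m-\varepsilon$ and $\rho_{\rm B}\le1+\varepsilon$. Therefore $m$ is the best constant in both comparisons.

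\begin{rem}\label{rem:scope}
Theorem \ref{thm:limit} concerns observers \eqref{eq:obs} in the given coordinates, and its proof uses outputs that vary arbitrarily fast. Theorem \ref{thm:sharp}(ii) does not cover reinitialized bundles, or gains computed from the past of $\omega$, such as Riccati gains. It does cover the standard observer with any continuous gain $L(\psi,\omega)$ making $A_\rho(y)+L(y)C$ Metzler. Indeed, $\psi\equiv0$ on the trajectory used in the proof, so that observer behaves like the scheduled linear framer with gain $L(0,\omega)$.
\end{rem}

\section{The Idea and Proofs}\label{sec:proofs}

\subsection{The Idea: Time Sharing and Hindsight}

If the output alternates rapidly among the modes, every row of the error equation can be made to feel at least the fraction $1/\nu$ of its worst coupling, whichever gain is active. This leads to Theorem \ref{thm:limit}. The same averaging underlies the known factors $m$ and $n$ in approximations of the joint spectral radius of non-negative matrices \cite{Blondel05,Protasov10}.

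For Theorem \ref{thm:sharp}, the plant has $m$ lanes, and mode $j$ destabilizes lane $j$. During any period, some lane is active for at most the fraction $1/m$ of the time. The minimum does at least as well as a selection of gains made after the period has ended, so it can bound all lanes through the least active one. In contrast, the weight that \eqref{eq:lin} gives to the measurement $\psi(t)$ cannot depend on $\omega$ before time $t$. Read backward in time, a linear observer must commit itself before it knows which lanes were active. As is customary for online algorithms \cite{Borodin98}, a random signal is played against it. A slow additional state stores its occasional large mistakes, so that all members of a bundle are wrong at the same time.

The proofs use the Kamke--M\"uller comparison principle \cite{Walter70}. Let $G(t,z)$ be Lipschitz in $z$ uniformly in $t$, and let it be quasi-monotone, i.e., $G_i$ is non-decreasing in $z_j$ for $j\ne i$. If absolutely continuous functions satisfy $\dot z^-\le G(t,z^-)$ and $\dot z^+\ge G(t,z^+)$ almost everywhere, and $z^-(0)\le z^+(0)$, then $z^-(t)\le z^+(t)$ for all $t\ge0$.

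\subsection{Proof of Theorem \ref{thm:limit}}

By Lemma \ref{lem:dom} in Section \ref{sec:relax}, there is an injection $q$ of the form \eqref{eq:min} with $q\le Q$. If $Q$ itself has that form, take $q=Q$. Define
\begin{align*}
f(z)=A_0z+q(Cz),\qquad F_i(z)=f_i(z)+\frac{\rho}{\nu}\max_{1\le j\le m}[\Delta_j]_i\,z .
\end{align*}
Both maps are Lipschitz, positively homogeneous and quasi-monotone. Each solution of \eqref{eq:err} is bounded below by the solution of
\begin{align}
\dot z=f(z)+\rho\Delta(y)z+d
\label{eq:cmp}
\end{align}
with the same initial value. Every continuous piecewise affine $y$ is an output of the plant: take $x=C^T(CC^T)^{-1}y$, $\delta=0$ and $u=\dot x-A_\rho(y)x$.

\begin{lem}\label{lem:share}
Let the constant vectors $v\ge0$ and $d\ge0$ satisfy $F(v)+d\ge0$, and let $\theta\in(0,1)$. There is a continuous piecewise affine $y$ such that the solution of \eqref{eq:cmp} with $z(0)=v$ satisfies $z(t)\ge\theta v$ for all $t\ge0$.
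\end{lem}

\begin{proof}
For each row $i$ choose a mode maximizing $[\Delta_j]_iv$. The set $J$ of chosen indices has at most $\nu$ elements. Put $\widetilde\Delta=\nu^{-1}\sum_{j\in J}\Delta_j$. Since the modes are non-negative,
\begin{align*}
f(v)+\rho\widetilde\Delta v+d\ge F(v)+d\ge0 .
\end{align*}
Hence the solution of $\dot{\tilde z}=f(\tilde z)+\rho\widetilde\Delta\tilde z+d$, $\tilde z(0)=v$, satisfies $\tilde z\ge v$.

Divide $[0,1]$ into $k$ equal periods. In each period let $y$ rest at each $y^j$, $j\in J$, for the fraction $(1-1/k)/\nu$ of the time. Use the fraction $1/k$ to travel along straight segments from $y^0$ through these points and back, and spend the remaining time at $y^0$. As $k\to\infty$, the integral $\int_0^t(\Delta(y)-\widetilde\Delta)$ tends to zero uniformly on $[0,1]$. Integration by parts gives the same for $\int_0^t(\Delta(y)-\widetilde\Delta)\tilde z$. By Gronwall's inequality, $z\to\tilde z$ uniformly on $[0,1]$. Also $z\ge0$, which handles the components with $v_i=0$. So for each $\theta'\in(0,1)$ there is a loop from $y^0$ to $y^0$ along which $z\ge\theta'v$ on $[0,1]$.

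If $z$ solves \eqref{eq:cmp} and $0\le\alpha\le1$, then $\alpha z$ is a subsolution because $d\ge0$. Along the same loop, $z(0)\ge\alpha v$ therefore implies $z\ge\alpha\theta'v$. Concatenate the loops for $\theta'=\theta^{1/2},\theta^{1/4},\theta^{1/8},\ldots$, whose product is $\theta$.
\end{proof}

Fix $d\gg0$ and let $z$ solve $\dot z=F(z)+d$, $z(0)=0$. Comparison gives $z\ge0$. Comparison of $z$ with its time shifts then shows that $z$ is non-decreasing. Thus $F(z(t))+d\ge0$ for all $t$.

Suppose that $z$ is unbounded. By homogeneity, a limit point $v_\infty$ of $z(t)/|z(t)|$ as $t\to\infty$ satisfies $v_\infty\ge0$, $|v_\infty|=1$ and $F(v_\infty)\ge0$. Lemma \ref{lem:share}, applied with zero forcing, gives a disturbance-free error that stays above $v_\infty/2$. This contradicts the admissibility of $Q$.

Hence $z(t)$ converges to some $v\ge0$ with $F(v)=-d$. If $v_i=0$, quasi-monotonicity would give $F_i(v)\ge0$. So $v\gg0$, and Lemma \ref{lem:share} proves Item (ii).

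Let $[L]_i$ be a row attaining the minimum in $q_i(Cv)$. Then $A_{\rho/\nu}(y)+LC$ is Metzler, and Assumption \ref{as:modes} yields
\begin{align*}
(A_{\rho/\nu}(y)+LC)v\le F(v)=-d\le-\lambda v,\qquad\lambda:=\min_i d_i/v_i .
\end{align*}
It follows that $(1+\alpha\ee^{-\lambda t})v$ is a supersolution of the linear error equation for every $\alpha\ge0$. Taking $\alpha$ large proves Item (i). \qed

\subsection{The Plant for Theorem \ref{thm:sharp}}

The state consists of lanes $(\xi_j,\eta_j)$ for $j=1,\ldots,m$, a storage variable $\zeta$, and $\omega=(\omega_0,\ldots,\omega_4)$. Lane indices are cyclic, so $\xi_{m+1}=\xi_1$. The outputs are $\omega$ and $\psi_j=\xi_j-\eta_j$. Define
\begin{align*}
h_j=\max\{0,1-|\omega_0-j|\}\quad(1\le j\le m),\qquad
g_l=\min\{1,\max\{0,\omega_l\}\}\quad(1\le l\le4).
\end{align*}
For a large number $K$ put
\begin{align*}
\kappa=\frac{m(2m+1)}{\varepsilon},\qquad T=\kappa\ln K,\qquad S=\ee^T=K^\kappa,\qquad\gamma=S^{-3}.
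\end{align*}
Apart from the additive term $u+\delta$, the plant is
\begin{subequations}\label{eq:lanes}
\begin{align}
\dot\xi_j&=-\xi_j+\rho h_j\,(g_1\xi_j+g_3\zeta),\\
\dot\eta_j&=-\eta_j+\rho h_j\,(Kg_2\xi_{j+1}+g_3\zeta),\\
\dot\zeta&=-\zeta/K+\rho\gamma g_4\textstyle\sum_jh_j\xi_j,\\
\dot\omega&=-\omega .
\end{align}
\end{subequations}
Let $y^0=0$, and let $y^j$ have $\psi=0$ and $\omega=(j,1,1,1,1)$. Since $\sum_jh_j\le1$, Assumption \ref{as:modes} holds with $\mu_j=h_j$.

The first gain is $L_1=0$. The second gain $L_2$ has the entry $-2m$ in the row of $\xi_j$ and the column of $\psi_j$ for each $j$, and zeros elsewhere. Both matrices $A_0+L_kC$ are Metzler. Each of the next two subsections is valid for all sufficiently large $K$, with a threshold depending only on $m$ and $\varepsilon$.

\subsection{Proof of Item (i) of Theorem \ref{thm:sharp}}\label{ssec:conv}

Take $K$ so large that
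\begin{align}
10\le T\le K,\qquad 3+2mKT\le K^2,\qquad m^2TK\le S .
\label{eq:Kbig}
\end{align}
Comparison with zero gives $e\ge0$. The error in $\omega$ obeys $\dot e_\omega=-e_\omega+d_\omega$ and needs no further attention. Consider the other components on the window $[0,T]$, and define
\begin{gather*}
E(t)=\max_j\max\{e_{\xi_j}(t),e_{\eta_j}(t)\},\qquad V(t)=E(t)+mSe_\zeta(t),\\
Z=\max_{[0,T]}e_\zeta,\qquad D=\operatorname*{ess\,sup}_{[0,T]}|d|,\qquad B=E(0)+S(mZ+D).
\end{gather*}
Let $X_j=\ee^te_{\xi_j}$, $Y_j=\ee^te_{\eta_j}$ and $\varphi=\ee^t(mZ+D)$. Note that $E(0)+\int_0^T\varphi\le B$. The injection in the row of $\xi_j$ is $\min\{0,2m(e_{\eta_j}-e_{\xi_j})\}$. As $\rho\le m$, the three inequalities
\begin{subequations}
\begin{align}
\dot X_j&\le\rho h_jX_j+\varphi,\label{eq:X1}\\
\dot X_j&\le-mX_j+2mY_j+\varphi,\label{eq:X2}\\
\dot Y_j&\le mKX_{j+1}+\varphi\label{eq:Y}
\end{align}
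\end{subequations}
hold simultaneously for every $j$.

Some lane $j_*$ has $\int_0^Th_{j_*}\le T/m$. By \eqref{eq:X1}, $X_{j_*}\le\ee^{\rho T/m}B$ on the window. Next suppose that $X_{j+1}\le W$ on the window for a constant $W\ge B$. Then \eqref{eq:Y} gives $Y_j\le(1+mKT)W$, and \eqref{eq:X2} gives
\begin{align*}
X_j\le B+2\max_{[0,T]}Y_j\le(3+2mKT)W .
\end{align*}
Applying this step to $j=j_*-1,\ldots,j_*-m$ covers all lanes and yields
\begin{align}
\ee^tE(t)\le(3+2mKT)^m\,\ee^{\rho T/m}B,\qquad 0\le t\le T .
\label{eq:ring}
\end{align}
For $\rho\le m-\varepsilon$, the right-hand side is at most $K^{2m}SK^{-(2m+1)}B=SB/K$. Hence
\begin{align}
E(T)\le B/K,\qquad E(t)\le SB\quad(0\le t\le T).
\label{eq:E}
\end{align}

The storage error now satisfies $\dot e_\zeta\le-e_\zeta/K+m\gamma SB+D$. By \eqref{eq:Kbig}, $m^2T\gamma S^2\le1/K$, so
\begin{align}
mSe_\zeta(t)\le\ee^{-t/K}mSe_\zeta(0)+B/K+mSTD,\qquad0\le t\le T .
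\label{eq:Z}
\end{align}
Inserting this bound into the definition of $B$ gives $B\le V(0)+B/K+S(mT+1)D$. Therefore
\begin{align}
B\le2V(0)+2S(mT+1)D .
\label{eq:B}
\end{align}
Finally, $\ee^{-T/K}\le1-T/(2K)\le1-5/K$. Combining \eqref{eq:E}--\eqref{eq:B} gives
\begin{align*}
V(T)\le\ee^{-T/K}V(0)+2B/K+mSTD\le(1-1/K)V(0)+c_1D,
\end{align*}
where $c_1$ depends only on $m$, $\varepsilon$ and $K$. Inside the window, $V(t)\le(S+1)B$. These estimates hold for every signal $\omega$, so they can be iterated over consecutive windows. Since $e(t)$ does not depend on the values of $d$ after $t$, inequality \eqref{eq:iss} follows. \qed

\subsection{Proof of Item (ii) of Theorem \ref{thm:sharp}}\label{ssec:div}

Put $\rho_0=1+\varepsilon$ and let $\rho\ge\rho_0$. Independently of $K$, choose an integer $N$ and then $s\in(0,1)$ such that
\begin{align}
N\Bigl(1-\frac1{\rho_0}\Bigr)>3\kappa,\qquad
\frac{(4\ee)^s}{1-s}(1-\pi_0)<1,\qquad\text{where }\ \pi_0=\frac1{2m^{N+1}} .
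\label{eq:Ns}
\end{align}
Define $\tau=3+(\ln K)/\rho_0$ and $T_*=8+N\tau$. Take $K$ so large that $\tau\ge4$ and $T_*\le K$.

\medskip\noindent{\it The input.}
The signal $\omega$ is a concatenation of segments, each of which starts and ends at $\omega=0$ and has an index $j$. The component $\omega_0$ rises affinely from $0$ to $j$ during the first unit of time, stays at $j$, and returns affinely during the last unit. The other components are zero except as listed below. Time is measured from the start of the segment, and $\chi(t)=\max\{0,1-|t-2|\}$.
\begin{itemize}
\item A \emph{loading} segment has length $4$, a parameter $U\in[0,1]$, and $\omega_3=U\chi/\rho$.
\item An \emph{amplifying} segment has length $\tau$ and
\begin{align*}
\omega_1(t)=\frac{a(t)}{\rho},\qquad\omega_2(t)=\frac{\omega_1(t)}{K}\exp\int_0^ta .
\end{align*}
Here $a$ is continuous, equals $0$ outside $(1,\tau-1)$, equals $\rho_0$ on $[2,\tau-2]$, and is affine on the two remaining intervals. Thus $\int_0^\tau a=\ln K$.
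\item A \emph{storing} segment has length $4$, index $1$, a parameter $\sigma\in\{0,1\}$, and $\omega_4=\sigma\chi/\rho$.
\end{itemize}
In all cases $\omega_1,\ldots,\omega_4\in[0,1]$, and they vanish unless $\omega_0=j$.

A \emph{round} consists of one loading segment, $N$ amplifying segments and one storing segment, in this order. It lasts $T_*$. All free indices and all parameters in all rounds are independent and uniformly distributed over their ranges. The input $u$ equals $\dot\omega+\omega$ in the last five components, with $\dot\omega$ the left derivative, and it is zero in the others. This input is bounded. For $x_0=0$ it gives $\xi=\eta=0$ and $\zeta=0$ for all time.

\medskip\noindent{\it Backward identities.}
Fix a scheduled linear framer, one of its two frames $\hat\zeta$ for $\zeta$, and a final time $t_f=kT_*$. For a given input, the difference of two trajectories of the plant and the framer with the same $\omega$ obeys a homogeneous linear system. It consists of the equations for $(\xi,\eta,\zeta)$ in \eqref{eq:lanes} and $\dot w=\mathcal Aw+\mathcal B\psi$. Its estimate $\hat\zeta$ is the relevant row of $\mathcal Cw+\mathcal D\psi$.

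Start this homogeneous system at a segment boundary $t\le t_f$ with $w=0$ and $\eta=\xi$. The final error is linear in the starting values:
\begin{align}
\hat\zeta(t_f)-\zeta(t_f)=\sum_j\ell_j(t)\,\xi_j(t)+\ell_\zeta(t)\,\zeta(t).
\label{eq:ell}
\end{align}
The coefficients $\ell(t)$ depend only on the segments between $t$ and $t_f$, and they are continuous in the parameters $U$. Moreover, $\ell_\zeta(t_f)=-1$.

Write $\ell'$ and $\ell$ for the coefficients at the start and at the end of one segment. If a motion starts with $w=0$ and keeps $\psi=0$ throughout the segment, then it ends with $w=0$ and $\eta=\xi$. For such a motion, \eqref{eq:ell} can be evaluated at either end with the same result. By \eqref{eq:lanes},
\begin{align}
\dot\psi_j=-\psi_j+\rho h_j\,(g_1\xi_j-Kg_2\xi_{j+1}).
\label{eq:psi}
\end{align}
In loading and storing segments $g_1=g_2=0$, so $\psi=0$ is always preserved. Put
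\begin{align*}
c_0=\int_0^4\ee^{-(4-t)-t/K}\chi(t)\,dt=\int_0^4\ee^{-t-(4-t)/K}\chi(t)\,dt\ \ge\ \ee^{-4}.
\end{align*}
In the motions below, starting values that are not mentioned are zero.

In a loading segment of index $j$, the motion starting from $\zeta=1$ gives
\begin{align}
\ell_\zeta'=\ee^{-4/K}\ell_\zeta+Uc_0\ell_j .
\label{eq:load}
\end{align}
In the other segments this motion only decays. There, $\ell'_\zeta$ equals $\ell_\zeta$ multiplied by $\ee^{-\tau/K}$ or $\ee^{-4/K}$, according to the length.

In a storing segment, the motion starting from $\xi_1=\eta_1=1$ gives
\begin{align}
\ell_1'=\ee^{-4}\ell_1+\sigma\gamma c_0\ell_\zeta .
\label{eq:store}
\end{align}

In an amplifying segment of index $j$, start from $\xi_j=\eta_j=\xi_{j+1}=\eta_{j+1}=1$. Then $\xi_j(t)=\exp(-t+\int_0^ta)$ and $\xi_{j+1}(t)=\ee^{-t}$. The choice of $\omega_2$ cancels the forcing term in \eqref{eq:psi}, so $\psi$ stays zero. Hence
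\begin{align}
\ell_j'+\ell_{j+1}'=\ee^{-\tau}(K\ell_j+\ell_{j+1}).
\label{eq:amp}
\end{align}
Write $\|\ell\|=\max_{1\le j\le m}|\ell_j|$. Identity \eqref{eq:amp} shows that
\begin{align}
|\ell_j|=\|\ell\|\ \Rightarrow\ \|\ell'\|\ge\Gamma\|\ell\|,\qquad\Gamma:=\tfrac12(K-1)\ee^{-\tau}.
\label{eq:gain}
\end{align}
None of these relations involves the coefficients of the framer.

\medskip\noindent{\it One round.}
Consider one round and condition on all later rounds. This fixes the coefficients at its end. Let $\alpha$ be the value of $\ell_\zeta$ there, and suppose that $\alpha\ne0$. Reveal the random choices of the round in reverse order of time, leaving $U$ to the last. Each choice is independent of the coefficients at the end of its segment.

By \eqref{eq:store}, the two possible values of $\ell_1'$ differ by $\gamma c_0\alpha$. With probability at least $1/2$, therefore, $\|\ell\|\ge\gamma c_0|\alpha|/2$ at the start of the storing segment. Each of the next $N+1$ indices selects a largest $|\ell_j|$ at the end of its segment with conditional probability at least $1/m$.

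By \eqref{eq:load}, the value of $\ell_\zeta$ at the start of the round has the form $\alpha_0+\alpha_1U$. Here $\alpha_0=\ee^{-T_*/K}\alpha$, and $\alpha_1$ is independent of $U$. We always have $|\alpha_0|\ge|\alpha|/\ee$. By the preceding paragraph and \eqref{eq:gain}, with probability at least $\pi_0$ we also have
\begin{align*}
|\alpha_1|\ge R|\alpha|,\qquad R:=\tfrac12\ee^{-8}\gamma\,\Gamma^N .
\end{align*}
Since $\gamma=K^{-3\kappa}$ and $\Gamma=(K-1)K^{-1/\rho_0}/(2\ee^3)$, the choice of $N$ in \eqref{eq:Ns} implies that $R\to\infty$ as $K\to\infty$.

The parameter $U$ controls cancellation between the two terms. Let $\bar\alpha=\max\{|\alpha_0|,|\alpha_1|\}$. For fixed $\alpha_0$ and $\alpha_1$,
\begin{align*}
\Pr\{|\alpha_0+\alpha_1U|\le r\bar\alpha\}\le4r,\qquad\forall r>0 .
\end{align*}
Indeed, if $|\alpha_1|\ge\bar\alpha/2$, the event confines $U$ to an interval of length at most $4r$. Otherwise $|\alpha_0+\alpha_1U|>\bar\alpha/2$, and the event is empty for $r\le1/2$. Thus $|\alpha_0+\alpha_1U|/\bar\alpha$ stochastically dominates $U/4$. It is almost surely nonzero, and its moment of order $-s$ is at most $4^s/(1-s)$. Averaging over the other choices of the round gives
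\begin{align}
\Ex\,|\alpha_0+\alpha_1U|^{-s}\le\vartheta\,|\alpha|^{-s},\qquad
\vartheta:=\frac{4^s}{1-s}\bigl((1-\pi_0)\ee^s+R^{-s}\bigr).
\label{eq:moment}
\end{align}
By \eqref{eq:Ns}, $\vartheta<1$ for all sufficiently large $K$.

\medskip\noindent{\it The bundle.}
Apply \eqref{eq:moment} backward through the $k$ rounds, starting from $\ell_\zeta(t_f)=-1$. This gives $\Ex|\ell_\zeta(0)|^{-s}\le\vartheta^k$. With $b=\vartheta^{-1/(1+s)}>1$, Markov's inequality yields
\begin{align}
\Pr\{|\ell_\zeta(0)|<b^k\}\le(b^s\vartheta)^k=b^{-k}.
\label{eq:tail}
\end{align}

Now compare $x_0=0$ with the two initial states whose only nonzero component is $\zeta(0)=\pm1$. All three lie in $[-1,1]^n$ and have $y(0)=0$, so they give the same $w(0)$. Let $\overline\zeta$ be the upper frame at time $t_f$ for $x_0=0$. The upper errors for the other two states are $\overline\zeta\pm\ell_\zeta(0)$, and both must be non-negative. Hence $\overline\zeta\ge|\ell_\zeta(0)|$. In the same way, the lower frame is at most $-|\ell_\zeta(0)|$, with its own coefficient $\ell_\zeta$. A union bound of \eqref{eq:tail} over the $2M$ frames of the bundle completes the proof. \qed

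\section{Relaxing the Minimum Structure}\label{sec:relax}

Theorem \ref{thm:limit} allows injections that are neither concave nor homogeneous. The following lemma shows that this freedom is of no use: non-negativity of the error alone forces an injection to lie above one of the form \eqref{eq:min}. The argument is linear programming duality on a face of the orthant. Measurements are used as constraints in differential inequalities in a related way in \cite{Harwood21}.

\begin{lem}\label{lem:dom}
Let Assumption \ref{as:modes} hold and let $Q$ be an injection admissible at some coupling. There is an injection $q$ of the form \eqref{eq:min}, with finitely many gains, such that $q(r)\le Q(r)$ for all $r\in\Rset^p$.
\end{lem}

\begin{proof}
Fix $i$, and choose $\Lambda$ with $|Q_i(r)-Q_i(r')|\le\Lambda|r-r'|_1$ for all $r,r'$. Let $\mathcal E=\{e\ge0:e_i=0\}$. Hold the output at $y^0$. Since an error starting in $\mathcal E$ stays non-negative,
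\begin{align}
[A_0]_ie+Q_i(Ce)\ge0,\qquad\forall e\in\mathcal E .
\label{eq:face}
\end{align}
Let $\mathcal L$ be the cube of row vectors $l$ with entries in $[-\Lambda,\Lambda]$. Let $P_i$ be the polytope of those $l\in\mathcal L$ for which $[A_0]_i+lC$ is non-negative outside position $i$. The supremum of $lr-([A_0]_i+lC)e$ over $e\in\mathcal E$ is $lr$ if $l\in P_i$, and it is $+\infty$ otherwise. Linear programming duality and \eqref{eq:face} give
\begin{align*}
\inf_{l\in P_i}lr
&=\sup_{e\in\mathcal E}\ \min_{l\in\mathcal L}\ \bigl(l(r-Ce)-[A_0]_ie\bigr)\\
&\le\sup_{e\in\mathcal E}\ \bigl(Q_i(Ce)-\Lambda|r-Ce|_1\bigr)\le Q_i(r).
\end{align*}
In particular, $P_i$ is not empty, and the infimum is attained at a vertex. List the vertices of $P_i$ as the $i$-th rows of $L_1,\ldots,L_\phi$, with repetitions so that $\phi$ is the same for all $i$. Every $A_0+L_kC$ is then Metzler.
\end{proof}

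\section{An Example}\label{sec:exa}

The constants in Theorem \ref{thm:sharp} are very large and have not been optimized. The separation from a single scheduled linear framer already appears with moderate numbers. Take $m=2$ and $K=64$ in \eqref{eq:lanes}, and delete $\zeta$, $\omega_3$ and $\omega_4$. The lanes become
\begin{align*}
\dot\xi_1&=-\xi_1+\rho h_1g_1\xi_1,&\dot\eta_1&=-\eta_1+64\rho h_1g_2\xi_2,\\
\dot\xi_2&=-\xi_2+\rho h_2g_1\xi_2,&\dot\eta_2&=-\eta_2+64\rho h_2g_2\xi_1,
\end{align*}
and the outputs are $\xi_1-\eta_1$, $\xi_2-\eta_2$ and $(\omega_0,\omega_1,\omega_2)$.

Condition \eqref{eq:hyp} fails for every $\rho\ge1$. To see this, suppose that $L$ and $v$ satisfy it. Let $v_i$ be the smallest of the four lane components of $v$, and let it belong to lane $j$. Let $x^*$ equal $v_i$ in the lane components and zero elsewhere. Then $Cx^*=0$, $x^*\le v$ and $x_i^*=v_i$. The Metzler property gives the contradiction
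\begin{align*}
[A_\rho(y^j)+LC]_i\,v\ge[A_\rho(y^j)]_i\,x^*\ge(\rho-1)v_i\ge0 .
\end{align*}

The derivation of \eqref{eq:ring} is valid for any window length. Without disturbances, it shows that the two-gain observer satisfies
\begin{align*}
E(t)\le(3+256\,t)^2\,\ee^{-(1-\rho/2)t}E(0),\qquad0\le\rho<2 .
\end{align*}
Together with \eqref{eq:margins}, these two facts give exactly $\rho_{\rm S}=1$ and $\rho_{\rm N}=2$.

Now let $\rho=\rho_0=3/2$. Use amplifying segments only, with their unit transition times shortened to $0.1$. Then $\tau=0.3+\ln16$, and \eqref{eq:gain} holds with $\Gamma=63/(32\ee^{0.3})>1.45$. Given any scheduled linear framer, define $\ell$ from its upper frame for $\xi_1$, so that $\|\ell(t_f)\|=1$. Choose $k$ indices backward in time, always at a largest $|\ell_j|$. Then $\|\ell(0)\|>1.45^k$. Comparing $x_0=0$ with the initial states $\xi_j=\eta_j=\pm1$ shows that, for this input, the upper error at time $k\tau$ exceeds $1.45^k$. The order of the framer plays no role.

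The bound on $E(t)$ uses only one of the two row-wise mixtures of $L_1$ and $L_2$, depending on which lane was less active. A bundle of those two constant gains therefore still converges in this small example. The storage variable in \eqref{eq:lanes} is what removes that possibility.

\section{Conclusions}\label{sec:conc}

Under Assumption \ref{as:modes} and for arbitrary output signals, an observer of minimal error dynamics can tolerate at most $m$ times the coupling allowed by the single-gain hypothesis. Other Lipschitz functions of the innovation obey the same limit. Two gains approach the limit, and they do so on plants where no finite bundle of scheduled linear framers converges. The minimum can thus decide whether the intervals converge at all, in addition to tightening them in transients. In terms of the plant order, the best factor over bundles lies between $(n-6)/2$ and $n$ for even $n\ge10$. Its exact value in terms of $n$, and the corresponding limit for outputs of bounded rate, are not determined here.

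\begin{thebibliography}{99}

\bibitem{Bernard04}
O.~Bernard and J.-L.~Gouz\'e. Closed loop observers bundle for uncertain biotechnological models. {\em J. Process Control}, 14:765--774, 2004.

\bibitem{Blanchini03}
F.~Blanchini and S.~Miani. Stabilization of LPV systems: state feedback, state estimation, and duality. {\em SIAM J. Control Optim.}, 42:76--97, 2003.

\bibitem{Blondel05}
V.~D.~Blondel and Y.~Nesterov. Computationally efficient approximations of the joint spectral radius. {\em SIAM J. Matrix Anal. Appl.}, 27:256--272, 2005.

\bibitem{Blondel09}
V.~D.~Blondel and Y.~Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. {\em SIAM J. Matrix Anal. Appl.}, 31:865--876, 2009.

\bibitem{Borodin98}
A.~Borodin and R.~El-Yaniv. {\em Online Computation and Competitive Analysis}. Cambridge University Press, 1998.

\bibitem{Efimov16}
D.~Efimov and T.~Ra\"issi. Design of interval observers for uncertain dynamical systems. {\em Autom. Remote Control}, 77:191--225, 2016.

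\bibitem{Gouze00}
J.-L.~Gouz\'e, A.~Rapaport, and M.~Z.~Hadj-Sadok. Interval observers for uncertain biological systems. {\em Ecological Modelling}, 133:45--56, 2000.

\bibitem{Harwood21}
S.~M.~Harwood and P.~I.~Barton. Enhancing interval observers for state estimation using constraints. arXiv:2110.11546, 2021.

\bibitem{Ito19}
H.~Ito. Interval observer of minimal error dynamics. arXiv:1905.02918, 2019.

\bibitem{Khajenejad22}
M.~Khajenejad, S.~Brown, and S.~Mart\'inez. Distributed interval observers for bounded-error LTI systems. arXiv:2209.01279, 2022.

\bibitem{Lee09}
J.-W.~Lee and P.~P.~Khargonekar. Detectability and stabilizability of discrete-time switched linear systems. {\em IEEE Trans. Autom. Control}, 54:424--437, 2009.

\bibitem{Moisan09}
M.~Moisan, O.~Bernard, and J.-L.~Gouz\'e. Near optimal interval observers bundle for uncertain bioreactors. {\em Automatica}, 45:291--295, 2009.

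\bibitem{Nesterov13}
Y.~Nesterov and V.~Y.~Protasov. Optimizing the spectral radius. {\em SIAM J. Matrix Anal. Appl.}, 34:999--1013, 2013.

\bibitem{Protasov10}
V.~Y.~Protasov, R.~M.~Jungers, and V.~D.~Blondel. Joint spectral characteristics of matrices: a conic programming approach. {\em SIAM J. Matrix Anal. Appl.}, 31:2146--2162, 2010.

\bibitem{Walter70}
W.~Walter. {\em Differential and Integral Inequalities}. Springer, 1970.

\end{thebibliography}

\end{document}
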